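\documentclass[oneside,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\xe}{\mathbf{x}_{\mathrm{est}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Explicit Masks for Phase Retrieval of Arbitrary Signals]{Inverting Coded Diffraction Measurements of Arbitrary Signals via Explicit Masks and Angular Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic polynomial-time construction of $(\log d)^{O(1)}$ masks whose coded diffraction patterns determine every $\x\in\C^d$ up to a global phase. One eigenvector computation recovers $\x$, and it amplifies arbitrary errors in the measured magnitudes by a factor of only $O(\sqrt{\log d/\log\log d})$. Randomly started power iteration carries out this computation in nearly linear time. For fixed $\varepsilon\in(0,1)$ and large $d$, the same construction with at most $d^{\varepsilon}$ masks has amplification $O(\varepsilon^{-1/2})$, independently of the dimension. No nonvanishing, flatness or genericity condition is placed on the signal, and the results also hold for images. The masks take general complex values and need not be locally supported. The exponent of the logarithm in their number is large, so the results are asymptotic.
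\end{abstract}

\maketitle

\section{Introduction}

A detector in a diffraction experiment records the intensity of a wave and loses its phase. A standard remedy is to record several \emph{coded diffraction patterns} (CDP), each with a different known mask in front of the specimen \cite{CESV,CLS}. One would like a short, fixed list of masks from which any specimen can be computed quickly and stably. Random masks have been analyzed in depth, but we know of no efficient way to certify that a given draw is stable for all signals. Short deterministic lists are also known, but their error bounds involve hypotheses on the specimen. In this paper we construct deterministic masks that need no such hypothesis.

Let $G=\Z_{d_1}\times\cdots\times\Z_{d_D}$ have order $d\ge2$, and identify $\C^d$ with the functions on $G$. Let $F$ be the unitary Fourier transform on $G$, let $\circ$ denote pointwise multiplication, and write $[n]=\{1,\dots,n\}$. Masks $\m_1,\dots,\m_M\in\C^d$ produce the measurements
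\begin{equation}\label{eq:Y}
Y_{k,\ell}=|(A\x)_{k,\ell}|^2+N_{k,\ell},\qquad (A\x)_{k,\ell}=F(\m_\ell\circ\x)(k),\qquad k\in G,\ \ell\in[M],
\end{equation}
where $N$ is an arbitrary real matrix. The measured magnitudes are $b_{k,\ell}=\max(Y_{k,\ell},0)^{1/2}$. We call the masks \emph{normalized} if
\[
\sum_{\ell=1}^M|\m_\ell(n)|^2=1\qquad\text{for all }n\in G.
\]
This says that each pixel receives a total dose of one, and it holds exactly when $A$ is an isometry. Errors are measured by $\dist(\x,\z)=\min_{\phi\in\mathbb R}\|\x-e^{\ii\phi}\z\|_2$.

Perlmutter, Merhi, Viswanathan and Iwen \cite{PMVI} obtained deterministic masks by shifting one bandlimited window. They recover a band of $\widehat\x\widehat\x^*$ by aliased Wigner distribution deconvolution, and then recover $\widehat\x$ by angular synchronization. Their guarantee, stated for the unnormalized Fourier transform, is as follows.

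\begin{thm}[See {\cite[Theorem 3]{PMVI}}]\label{thm:old}
Let $\widehat\m$ be supported in $\{0,\dots,\rho-1\}$ with $\rho<d/2$. Let $2\le\kappa\le\rho$, let $L=\rho+\kappa-1$ divide $d$, and suppose that the deconvolution constant $\mu_1$ of $\m$ is positive. If $\widehat\x$ has no zero entry, then the patterns of $L$ equispaced shifts of $\m$ yield an efficiently computable $\xe$ with
\[
\dist(\x,\xe)\le C\,\frac{d^{7/2}\|\widehat\x\|_\infty\|N\|_F}{L^{1/2}\mu_1\kappa^{5/2}\min_k|\widehat\x(k)|^2}
+C\,\frac{d^{3/2}}{L^{1/4}}\sqrt{\frac{\|N\|_F}{\mu_1}}.
\]
\end{thm}

Three masks suffice in Theorem \ref{thm:old}. However, the bound grows polynomially with $d$, and one small Fourier coefficient makes it vacuous. Some restriction on $\x$ is unavoidable for such designs: Proposition \ref{prop:lattice} shows that $L<d$ equispaced shifts of a single mask never determine all signals.

\subsection{Main Results}

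Our first result removes the hypothesis on $\x$ and replaces the powers of $d$ by a sublogarithmic factor. Throughout, $C$ denotes an absolute constant. Arithmetic operations, comparisons and elementary functions have unit cost.

\begin{thm}[Recovery of all signals]\label{thm:main}
Let $R\ge2+\log d$. A deterministic algorithm, running in time polynomial in $d$ and $R$, constructs $M\le R^C$ normalized masks with the following property, where
\[
\Lambda=C\sqrt{1+\frac{\log d}{\log R}}.
\]
For every $\x\in\C^d$ and every $N$, Algorithm \ref{alg} returns an estimate satisfying
\begin{equation}\label{eq:main}
\dist(\x,\xe)\le\min\left\{\Lambda\,\big\|b-|A\x|\big\|_F,\ \ \Lambda^2\,\frac{\sqrt{Md}\,\|N\|_F}{\|\x\|_2}\right\}.
\end{equation}
The second term is omitted if $\x=0$. For $0<\zeta<1/2$, a randomly started power iteration attains \eqref{eq:main} up to an additive $\zeta\|\x\|_2$, with probability at least $1-\zeta$, in $O(\Lambda^2Md\log d\,\log(d/\zeta))$ operations.
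\end{thm}

Two choices of $R$ are of particular interest when $d$ is large.
\begin{enumerate}
\item For $R=2+\log d$ there are $(\log d)^{O(1)}$ masks, $\Lambda=O(\sqrt{\log d/\log\log d})$, and recovery takes $d(\log d)^{O(1)}\log(1/\zeta)$ operations.
\item For $R=d^{\varepsilon/C}$ with fixed $\varepsilon\in(0,1)$ there are at most $d^\varepsilon$ masks, and $\Lambda=O(\varepsilon^{-1/2})$.
\end{enumerate}
Applying \eqref{eq:main} to both $\x$ and $\z$ with $Y=|A\z|^2$ gives the global bi-Lipschitz estimate
\begin{equation}\label{eq:lip}
\Lambda^{-1}\dist(\x,\z)\le\big\||A\x|-|A\z|\big\|_F\le\dist(\x,\z)\qquad\text{for all }\x,\z\in\C^d,
\end{equation}
whose upper bound holds because $A$ is an isometry. The second term of \eqref{eq:main} bounds the relative error by $\Lambda^2$ times the ratio of the root mean square noise to the mean intensity.

By Proposition \ref{prop:lower}, any normalized masks that satisfy \eqref{eq:lip} have $M\ge\log d/\log(1+\sqrt2\Lambda)$. Thus the number of masks in case (1) is polynomial in the least number possible at that level of stability. We do not obtain bounded $\Lambda$ with polylogarithmically many masks. We have also not optimized the exponent in $M\le R^C$, which is in the thousands in our proof, and we report no experiments.

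Theorem \ref{thm:main} also gives a single explicit window for sampling spectrograms of bandlimited signals.

\begin{thm}[Spectrograms of bandlimited signals]\label{thm:spec}
Let $\gamma\ge2$ and $R\ge2+\log\gamma$, and let $M$ and $\Lambda$ be given by Theorem \ref{thm:main} for $\Z_\gamma$. For every multiple $d$ of $\gamma M$ there is an explicit unit-norm window $\mathbf g\in\C^d$ with the following property. If $F\x$ is supported in $\{0,\dots,\gamma-1\}$, then the $\gamma M$ samples
\[
Y_{k,\ell}=\Big|\sum_{n\in\Z_d}\x(n)\,\mathbf g(n-\ell d/\gamma)\,e^{-2\pi\ii nk/M}\Big|^2+N_{k,\ell},\qquad k\in[M],\ \ell\in[\gamma],
\]
yield an estimate with $\|\x\|_2\dist(\x,\xe)\le\Lambda^2\sqrt{\gamma M}\,\|N\|_F$.
\end{thm}

With $R=2+\log\gamma$ this uses $\gamma(\log\gamma)^{O(1)}$ samples. Theorem 2 of \cite{PMVI} uses at least $\gamma^2$ samples, and its bound contains the inverse of the least singular value of a Vandermonde matrix. That theorem applies to short windows, which ours does not.

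\subsection{Related Work}

Cand\`es, Li and Soltanolkotabi \cite{CLS} showed that $O(\log^4d)$ random masks recover a fixed signal with high probability. Gross, Krahmer and Kueng \cite{GKK} reduced the number to $O(\log^2d)$, and Huang and Li \cite{HL} reduced it to $O(\log d)$. Cai, Jin, Wu and Xia \cite{CJWX} proved stability at this sampling rate, with a loss of $\log^2d$. In these results the signal is fixed before the masks are drawn. Building on the polarization method of Alexeev, Bandeira, Fickus and Mixon \cite{ABFM}, Bandeira, Chen and Mixon \cite{BCM} gave $O(\log d)$ randomized masks that recover every signal from noiseless data.

The deterministic masks of \cite{CESV,PMVI} require a nonvanishing Fourier transform. Bodmann and Hammen \cite{BH} and Kech \cite{Kech} constructed explicit frames of size $O(d)$ that recover all signals, without a polynomial bound on the worst-case amplification. The explicit Gabor windows of Li \cite{Li} come with polynomial or better bounds for the lifted problem, but all $d^2$ time-frequency shifts are used. We know of no earlier published deterministic family of $d^{o(1)}$ masks for which \eqref{eq:lip} was proved, even with $\Lambda=d^{O(1)}$.

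Several ingredients of our proof come from elsewhere. Guruswami, Lee and Razborov \cite{GLR} used Tanner codes \cite{Tanner} over the reals to construct subspaces whose vectors are well spread. Their analysis loses at least a constant factor at each of its stages, and the effect of the rate on such losses for random sparse matrices is studied in \cite{GMM}. Tanner codes with a cyclic symmetry appear in \cite{PK}. Our main observation is that a mask family requires only \emph{one} solution of the parity checks at each pixel. We can therefore work at rate almost zero, where the loss per stage can be made negligible.

This requires a local check matrix with a lower restricted isometry bound beyond the square-root threshold and an almost optimal operator norm. Explicit two-sided restricted isometries beyond that threshold were obtained in \cite{BDFKK,KM}. Because we need the norm bound, we give a separate construction from the expanders of \cite{GUV}, using a counting argument from \cite{BGIKS}. Our deterministic choices are made by pessimistic estimators, as in \cite{WX}. The recovery algorithm keeps the two-step form of \cite{ABFM,IPSV,PMVI}, and its second step is related to the framewise synchronization of \cite{MTW}.

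Section \ref{sec:prelim} collects notation and standard lemmas. Section \ref{sec:spread} constructs masks whose diffraction patterns cannot concentrate. Section \ref{sec:rec} defines the final masks and proves Theorems \ref{thm:main} and \ref{thm:spec}. Section \ref{sec:future} lists some open questions.

\section{Notation and Preliminary Results}\label{sec:prelim}

For $k,n\in G$ put $\chi_k(n)=\exp(2\pi\ii\sum_jk_jn_j/d_j)$, so that $F\x(k)=d^{-1/2}\sum_n\x(n)\overline{\chi_k(n)}$. Modulating a mask translates its pattern:
\begin{equation}\label{eq:mod}
F(\overline{\chi_\sigma}\circ\m\circ\x)(k)=F(\m\circ\x)(k+\sigma).
\end{equation}
We write $\y_S$ for the vector that agrees with $\y$ on $S$ and vanishes elsewhere. The operator norm is $\|\cdot\|$, the least singular value is $s_{\min}$, and $\preceq$ is the positive semidefinite order.

The lemmas of this section are known or elementary. Lemma \ref{lem:GUV} is quoted, and the others are proved in the appendix. The first two replace random choices by deterministic ones, in time polynomial in the size of their input.

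\begin{lem}\label{lem:scalar}
Let $\mathcal F$ be a nonempty finite family of functions $f:[t]\times G\to\C$ such that $|f|\le1$ and $\sum_{\sigma\in G}f(i,\sigma)=0$ for every $i$. One can compute $\sigma:[t]\to G$ such that
\[
\Big|\sum_{i=1}^tf(i,\sigma(i))\Big|\le2\sqrt{t\log(4|\mathcal F|)}\qquad\text{for all }f\in\mathcal F.
\]
\end{lem}

\begin{lem}\label{lem:matrix}
Let $\mathcal V_1,\dots,\mathcal V_t$ be finite lists of unit vectors in $\C^r$, and let $P_i$ be the average of $\mathbf v\mathbf v^*$ over $\mathcal V_i$. If $\sum_iP_i\preceq\lambda I$ and $0<h\le1$, then one can compute $\mathbf v_i\in\mathcal V_i$ such that
\[
\Big\|\sum_i\mathbf v_i\mathbf v_i^*\Big\|\le(1+h)\lambda+\frac{\log(2r)}h.
\]
\end{lem}

\begin{lem}[See {\cite[Theorem 3.3]{GUV}}]\label{lem:GUV}
Let $q$ be a prime power and let $n,m,h$ be positive integers. There is an explicit bipartite graph with $q^n$ left vertices and $q^{m+1}$ right vertices, in which each left vertex has $q$ distinct neighbors, and every set $S$ of at most $h^m$ left vertices has at least $(q-(n-1)(h-1)m)|S|$ neighbors.
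\end{lem}

\begin{lem}\label{lem:signs}
Let $t\ge4$ be a power of two. There is an explicit list $\Omega$ of $t^4$ vectors in $\{\pm1\}^t$ with the following property. For every $\mathbf a\in\C^t$, the quantity $|\sum_j\epsilon_ja_j|^2$ has average $\|\mathbf a\|_2^2$ over $\epsilon\in\Omega$, and it is at least $\|\mathbf a\|_2^2/2$ for at least $|\Omega|/12$ members of $\Omega$.
\end{lem}

The last lemma solves phase retrieval in $\C^2$. With $\omega=e^{2\pi\ii/3}$, define an isometry $J:\C^2\to\C^5$ by
\[
J\mathbf u=\Big(\frac{u_1}{\sqrt2},\ \frac{u_2}{\sqrt2},\ \frac{u_1+u_2}{\sqrt6},\ \frac{u_1+\omega u_2}{\sqrt6},\ \frac{u_1+\omega^2u_2}{\sqrt6}\Big).
\]
For $\mathbf p\in\mathbb R^5$, let $\mathcal L(\mathbf p)$ be the Hermitian $2\times2$ matrix with diagonal $(2p_1,2p_2)$ and upper right entry $2(p_3+\omega p_4+\omega^2p_5)$. Expanding the squares shows that $\mathcal L(|J\mathbf u|^2)=\mathbf u\mathbf u^*$. This is the polarization identity used in \cite{ABFM}. It also underlies the three-shift case of the deconvolution in \cite{PMVI}.

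\begin{lem}\label{lem:local}
Let $\mathbf u\in\C^2$ and $\mathbf b\in[0,\infty)^5$. Let $\xi$ be a unit eigenvector for the largest eigenvalue of $\mathcal L(\mathbf b\circ\mathbf b)$, and let $\Pi=I-\xi\xi^*$. Then
\[
\|\Pi\mathbf u\|_2\le30\,\big\|\mathbf b-|J\mathbf u|\big\|_2
\qquad\text{and}\qquad
\|\mathbf b\|_2\|\Pi\mathbf u\|_2\le12\,\big\|\mathbf b\circ\mathbf b-|J\mathbf u|^2\big\|_2.
\]
\end{lem}

We now fix the parameters of the construction. Let $C_0$ be a sufficiently large absolute constant, let $Q$ be a power of two with $C_0R\le Q<2C_0R$, and set
\begin{equation}\label{eq:param}
\Delta=Q^{116},\quad s=Q^{64}=Q^6\sqrt\Delta,\quad w=Q^3-Q^2,\quad \theta=1+\frac{400}Q,\quad K=1+\Big\lfloor\frac{\log d}{\log Q}\Big\rfloor.
\end{equation}
We use without comment that $Q$ is large and that $\log d\le Q/C_0$. In particular $K\le Q/400$, and hence $\theta^K\le e$.

\section{Explicit Masks with Well-Spread Diffraction Patterns}\label{sec:spread}

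Synchronization fails when the energy of the Fourier coefficients sits on a small, poorly connected set. The following theorem gives masks for which a definite share of the energy lies outside every small set, whatever the signal.

\begin{thm}\label{thm:spread}
One can compute, in time polynomial in $d$ and $Q$, normalized masks $\boldsymbol\mu_1,\dots,\boldsymbol\mu_\Delta$ such that
\[
\sum_{(i,k)\notin S}|F(\boldsymbol\mu_i\circ\x)(k)|^2\ge\frac{\|\x\|_2^2}{4K}
\]
for all $\x\in\C^d$ and all $S\subseteq[\Delta]\times G$ with $|S|\le d/\Delta$.
\end{thm}

We will cover $[\Delta]\times G$ by blocks of size $\Delta$, with $w$ blocks through each point, and impose the same linear checks on each block. We first construct the checks and then solve for the masks.

\subsection{Constructing the Local Checks}

The bound $wr<\Delta$ below guarantees that masks exist. The fact that $\theta$ is close to one prevents a loss that is exponential in $K$.

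\begin{lem}\label{lem:check}
One can compute, in time polynomial in $Q$, a matrix $\Phi\in\C^{r\times\Delta}$ with $wr<\Delta$ such that
\begin{equation}\label{eq:check}
\|\y_T\|_2^2\le\theta(w-1)\,\|\y_{[\Delta]\setminus T}\|_2^2\qquad\text{whenever }\Phi\y=0\text{ and }|T|\le s.
\end{equation}
\end{lem}

\begin{proof}
\emph{The graph.} Apply Lemma \ref{lem:GUV} with $q=Q^5$, $n=24$, $m=8$ and $h=Q^4$, and keep $\Delta$ of the $Q^{120}$ left vertices. There are $Q^{45}$ right vertices, and
\begin{equation}\label{eq:expand}
\text{any }t\le Q^{32}=\sqrt s\text{ left vertices have at least }(1-184/Q)\,qt\text{ neighbors.}
\end{equation}
Fix a prime $p$ with $Q^{66}\le p\le2Q^{66}$. Split each right vertex into as few vertices of degree at most $Q^3qp$ as possible. This preserves \eqref{eq:expand}. The resulting set $W$ of right vertices satisfies $|W|\le\Delta/(Q^3p)+Q^{45}$. Put $r=p|W|$. Then
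\[
r\le\frac\Delta{Q^3}+2Q^{111}\le\Big(1+\frac1Q\Big)\frac\Delta{Q^3},
\]
and so $wr\le(1-Q^{-2})\Delta<\Delta$.

\emph{The columns.} Let $c(i,1),\dots,c(i,q)\in W$ be the neighbors of $i\in[\Delta]$. Since $\Delta\le p^2$, we may assign distinct pairs $(\alpha_i,\beta_i)\in\Z_p^2$ to the left vertices. For $v\in\Z_p$ define a unit vector $\varphi_{i,v}\in\C^p$ by
\[
\varphi_{i,v}(a)=p^{-1/2}\exp\big(2\pi\ii(\alpha_ia^3+\beta_ia^2+va)/p\big).
\]
Weil's bound \cite{Weil} states that $|\sum_{a\in\Z_p}e^{2\pi\ii f(a)/p}|\le(\deg f-1)\sqrt p$ if $1\le\deg f<p$. Therefore
\begin{equation}\label{eq:coh}
|\langle\varphi_{i,v},\varphi_{i',v'}\rangle|\le\frac2{\sqrt p}\le\frac2{Q\sqrt s}\qquad\text{for }i\ne i'\text{ and all }v,v'.
\end{equation}
Let $(\delta_c)_{c\in W}$ be the standard basis of $\C^W$. Let $\mathcal V_i$ be the list of unit vectors
\begin{equation}\label{eq:col}
q^{-1/2}\sum_{j=1}^qe^{2\pi\ii ju/q}\,\delta_{c(i,j)}\otimes\varphi_{i,v}\in\C^r,\qquad(u,v)\in\Z_q\times\Z_p.
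\end{equation}
Averaging their outer products over $u$ and $v$ gives $P_i=(qp)^{-1}\sum_j\delta_{c(i,j)}\delta_{c(i,j)}^*\otimes I$. The bound on the right degrees gives $\sum_iP_i\preceq Q^3I$. Choose the $i$-th column of $\Phi$ from $\mathcal V_i$ by Lemma \ref{lem:matrix}, with $h=1/Q$. Then
\begin{equation}\label{eq:upper}
\|\Phi\|^2\le(1+1/Q)Q^3+Q\log(2r)\le(1+2/Q)Q^3.
\end{equation}

\emph{A lower bound on sparse vectors.} Let $\y$ be a unit vector with at most $s$ nonzero entries, so that $\|\y\|_1\le\sqrt s$. Order its support by decreasing $|y_i|$ and cut it into consecutive groups of size $\sqrt s$, the last of which may be shorter. Say that $i$ \emph{owns} a right vertex if $i$ is the first member of its group adjacent to that vertex. Let $o(i)$ be the number of vertices owned by $i$. By \eqref{eq:expand}, the first $t$ members of a group together own at least $(1-184/Q)qt$ vertices. Summation by parts in each group yields
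\[
1-\frac{184}Q\le\frac1q\sum_io(i)|y_i|^2\le1.
\]
A right vertex $c$ has at most one owner in each group. Moreover, the largest modulus in any group after the first is at most the mean modulus in the preceding group. Hence
\begin{equation}\label{eq:owners}
\sum_{i\text{ owns }c}|y_i|\le\|\y\|_\infty+\frac{\|\y\|_1}{\sqrt s}\le2.
\end{equation}

Use \eqref{eq:col} to write $\Phi\y$ as a sum over pairs $(i,j)$. Let $\mathbf t$ be the part of that sum in which $i$ owns $c(i,j)$. Expand $\langle\Phi\y,\mathbf t\rangle$ and $\langle\mathbf t,\mathbf t\rangle$. In each expansion the terms with equal left vertices add up to $q^{-1}\sum_io(i)|y_i|^2$. By \eqref{eq:coh} and \eqref{eq:owners}, the remaining terms have total modulus at most
\[
\frac1q\cdot\frac2{Q\sqrt s}\sum_{c\in W}2\sum_{i'\text{ adjacent to }c}|y_{i'}|=\frac{4\|\y\|_1}{Q\sqrt s}\le\frac4Q.
\]
The Cauchy--Schwarz inequality now gives
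\begin{equation}\label{eq:lower}
\|\Phi\y\|_2^2\ge\frac{(1-188/Q)^2}{1+4/Q}\ge1-\frac{380}Q.
\end{equation}

\emph{Conclusion.} If $\Phi\y=0$ and $|T|\le s$, then $\Phi\y_T=-\Phi\y_{[\Delta]\setminus T}$. By \eqref{eq:upper} and \eqref{eq:lower},
\[
(1-380/Q)\|\y_T\|_2^2\le(1+2/Q)Q^3\|\y_{[\Delta]\setminus T}\|_2^2.
\]
Since $w-1\ge(1-2/Q)Q^3$, this implies \eqref{eq:check}.
\end{proof}

\subsection{Solving for the Masks}

We choose maps $\sigma_1,\dots,\sigma_w:[\Delta]\to G$ one after another. Put $\sigma_1=0$. For $j\ge2$, obtain $\sigma_j$ from Lemma \ref{lem:scalar}, applied to the functions $(i,\sigma)\mapsto\chi_n(\sigma-\sigma_{j'}(i))$ with $n\ne0$ and $j'<j$. Then
\begin{equation}\label{eq:bias}
\Big|\sum_{i=1}^\Delta\chi_n\big(\sigma_j(i)-\sigma_{j'}(i)\big)\Big|\le2\sqrt{\Delta\log(4dw)}\le Q\sqrt\Delta\qquad\text{for }n\ne0,\ j\ne j'.
\end{equation}
The \emph{block} with label $(j,k)\in[w]\times G$ consists of the points $(i,k+\sigma_j(i))$, $i\in[\Delta]$. For each $j$ these blocks partition $[\Delta]\times G$, so every point lies in exactly $w$ blocks.

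For a set $U$ of blocks and $c\in U$, let $T(c,U)$ be the set of points of $c$ that lie in another block of $U$. If $U$ is small, then Lemma \ref{lem:check} applies to most of these sets.

\begin{lem}\label{lem:peel}
If $|U|\le wd/\Delta$, then at most $|U|/Q$ blocks $c\in U$ satisfy $|T(c,U)|>s$.
\end{lem}

\begin{proof}
Let $U^j=\{k:(j,k)\in U\}$. For $j\ne j'$, the number of points whose $j$-th and $j'$-th blocks both belong to $U$ is
\[
\sum_{k\in U^j}\sum_{i=1}^\Delta\mathbf 1_{U^{j'}}\big(k+\sigma_j(i)-\sigma_{j'}(i)\big)
\le\frac{\Delta|U^j||U^{j'}|}d+Q\sqrt\Delta\sqrt{|U^j||U^{j'}|}.
\]
Indeed, the inner sum is a convolution operator applied to $\mathbf 1_{U^{j'}}$. Its eigenvalue on the constants is $\Delta$, and its other eigenvalues are bounded by \eqref{eq:bias}. Sum over ordered pairs $j\ne j'$ and use $(\sum_j|U^j|^{1/2})^2\le w|U|$. This gives
\[
\sum_{c\in U}|T(c,U)|\le|U|\Big(\frac{\Delta|U|}d+wQ\sqrt\Delta\Big)\le2Q^4\sqrt\Delta\,|U|\le\frac{s|U|}Q.
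\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm:spread}]
For each $n\in G$, consider the equations
\begin{equation}\label{eq:system}
\Phi\Big(\overline{\chi_{\sigma_j(i)}(n)}\,\boldsymbol\mu_i(n)\Big)_{i\in[\Delta]}=0,\qquad j\in[w].
\end{equation}
These are $wr<\Delta$ homogeneous linear equations in the $\Delta$ unknowns $\boldsymbol\mu_i(n)$. Gaussian elimination provides a solution of norm one. Doing this for every $n$ defines normalized masks.

Fix $\x$ and put $\y(i,k)=F(\boldsymbol\mu_i\circ\x)(k)$, so that $\|\y\|_2=\|\x\|_2$. The restriction of $\y$ to the block $(j,k)$ is
\[
\big(\y(i,k+\sigma_j(i))\big)_{i\in[\Delta]}=d^{-1/2}\sum_{n\in G}\x(n)\overline{\chi_k(n)}\,\Big(\overline{\chi_{\sigma_j(i)}(n)}\,\boldsymbol\mu_i(n)\Big)_{i\in[\Delta]}.
\]
By \eqref{eq:system}, it lies in the kernel of $\Phi$.

Let $U_0$ be the set of blocks that meet $S$. Then $|U_0|\le wd/\Delta\le d$. Define
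\[
U_{\ell+1}=\{c\in U_\ell:|T(c,U_\ell)|>s\}.
\]
Lemma \ref{lem:peel} gives $|U_\ell|\le Q^{-\ell}d$, and so $U_K$ is empty. We say that $c\in U_\ell\setminus U_{\ell+1}$ has \emph{level} $\ell(c)=\ell$, and we put $T_c=T(c,U_\ell)$. Thus $|T_c|\le s$ for all $c\in U_0$.

A point lies in $c\setminus T_c$ exactly when it lies in $c$ and all other blocks of $U_0$ through it have strictly smaller level. Hence each point belongs to at most one of the sets $c\setminus T_c$.

Define decreasing weights by $\psi(K-1)=1$ and $\psi(\ell-1)=\theta\psi(\ell)+1$. They satisfy $\theta\psi(0)=\sum_{i=1}^K\theta^i\le eK$. Applying \eqref{eq:check} on each block of $U_0$ yields
\begin{equation}\label{eq:flux}
\sum_{c\in U_0}\psi(\ell(c))\Big(\|\y_{T_c}\|_2^2-\theta(w-1)\|\y_{c\setminus T_c}\|_2^2\Big)\le0.
\end{equation}
We bound the coefficient of $|\y(v)|^2$ in \eqref{eq:flux} from below, for each point $v$.

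If $v\in S$, then all $w$ blocks through $v$ belong to $U_0$. If $v$ lies in no set $c\setminus T_c$, its coefficient is at least $w$. If instead $v\in c\setminus T_c$ and $\ell(c)=\ell$, then each of the other $w-1$ blocks $c'$ through $v$ has level at most $\ell-1$ and satisfies $v\in T_{c'}$. The coefficient is then at least
\[
(w-1)\big(\psi(\ell-1)-\theta\psi(\ell)\big)=w-1.
\]
If $v\notin S$, then $v$ receives at most one negative contribution, so its coefficient is at least $-\theta(w-1)\psi(0)$.

It follows that $\|\y_S\|_2^2\le eK\|\y_{S^c}\|_2^2$. Therefore $\|\x\|_2^2\le(1+eK)\|\y_{S^c}\|_2^2\le4K\|\y_{S^c}\|_2^2$.
\end{proof}

\section{Recovery Guarantees}\label{sec:rec}

We begin with the two limitations mentioned in the introduction. Both are proved in the appendix. The first is a finite version of the lattice obstruction of Grohs and Liehr \cite{GL}. The second quantifies the argument with coordinate signals in \cite{GKK}.

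\begin{proposition}\label{prop:lattice}
Let $G=\Z_d$, let $a>1$ divide $d$, and let $\m\in\C^d$. There are signals $\x,\z$ with $\dist(\x,\z)>0$ that have the same diffraction pattern for every mask $\m(\cdot-\ell)$ with $\ell\in a\Z_d$.
\end{proposition}

\begin{proposition}\label{prop:lower}
If $M$ normalized masks satisfy \eqref{eq:lip}, then $d\le(1+\sqrt2\Lambda)^M$.
\end{proposition}

We now define the masks of Theorem \ref{thm:main}. Apply Lemma \ref{lem:scalar} to the nontrivial characters to obtain $\sigma:[\Delta^3]\to G$ with
\begin{equation}\label{eq:lambda}
\lambda:=\max_{n\ne0}\Big|\Delta^{-3}\sum_{a=1}^{\Delta^3}\chi_n(\sigma(a))\Big|\le2\sqrt{\frac{\log(4d)}{\Delta^3}}.
\end{equation}
Let $\Omega$ be the list of $\Delta^{16}$ sign vectors from Lemma \ref{lem:signs}, with coordinates indexed by $[\Delta]\times[\Delta^3]$. For $\epsilon\in\Omega$ put
\[
\boldsymbol\nu_\epsilon=\Delta^{-3/2}\sum_{i,a}\epsilon_{i,a}\,\overline{\chi_{\sigma(a)}}\circ\boldsymbol\mu_i.
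\]
Each pair $(\epsilon,\epsilon')\in\Omega^2$ contributes five masks, namely the coordinates of the function
\[
n\mapsto(2|\Omega|^2)^{-1/2}\,J\big(\boldsymbol\nu_\epsilon(n),\boldsymbol\nu_{\epsilon'}(n)\big).
\]
Thus $M=5\Delta^{32}\le R^C$, and the masks are computed in time polynomial in $d$ and $R$.

Let $E=\Omega^2\times G$, so that $Md=5|E|$. For $e=(\epsilon,\epsilon',k)\in E$ define $B_e:\C^d\to\C^2$ by
\[
B_e\x=(2|\Omega|^2)^{-1/2}\big(F(\boldsymbol\nu_\epsilon\circ\x)(k),\ F(\boldsymbol\nu_{\epsilon'}\circ\x)(k)\big)^T.
\]
Then $A\x=(JB_e\x)_{e\in E}$. By \eqref{eq:mod} and Lemma \ref{lem:signs} we have $\sum_e\|B_e\x\|_2^2=\|\x\|_2^2$, so the masks are normalized. We write $\mathbf b_e\in\mathbb R^5$ for the measured magnitudes that belong to $e$.

The measurements with index $e$ determine $B_e\x$ up to a phase that depends on $e$. The next lemma shows that these phases can be synchronized. It replaces the nonvanishing hypothesis of Theorem \ref{thm:old}.

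\begin{lem}\label{lem:sep}
Let $\tau=1/(272\sqrt K)$. If $\x,\z\in\C^d$ are orthonormal, then at least $|E|/576$ indices $e\in E$ satisfy
\[
s_{\min}\big([B_e\x\ \ B_e\z]\big)\ge\frac\tau{\sqrt{|E|}}.
\]
\end{lem}

\begin{proof}
Consider the row vectors $X(i,k)=\big(F(\boldsymbol\mu_i\circ\x)(k),\,F(\boldsymbol\mu_i\circ\z)(k)\big)$. Their squared norms add up to $2$. Hence $S=\{(i,k):\|X(i,k)\|_2^2>2\Delta/d\}$ has at most $d/\Delta$ elements. Define $2\times2$ matrices
\[
V(k)=\sum_{i:(i,k)\notin S}X(i,k)^*X(i,k),\qquad V_0=\frac1d\sum_{k\in G}V(k).
\]
Theorem \ref{thm:spread}, applied to all linear combinations of $\x$ and $\z$, gives $V_0\succeq(4Kd)^{-1}I$. We also have $\|V(k)\|_F\le\tr V(k)\le2\Delta^2/d$ and $\sum_k\tr V(k)\le2$. Thus $\sum_k\|V(k)\|_F^2\le4\Delta^2/d$. By \eqref{eq:lambda} and Parseval's identity,
\[
\sum_{k\in G}\Big\|\Delta^{-3}\sum_aV(k+\sigma(a))-V_0\Big\|_F^2\le\frac{4\lambda^2\Delta^2}d\le\frac{16\log(4d)}{\Delta d}.
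\]
The norm in this sum therefore exceeds $(8Kd)^{-1}$ for at most $1024K^2d\log(4d)/\Delta\le d/2$ values of $k$. For all other $k$,
\begin{equation}\label{eq:gram}
\Gamma(k):=\Delta^{-3}\sum_{i,a}X(i,k+\sigma(a))^*X(i,k+\sigma(a))\succeq\Delta^{-3}\sum_aV(k+\sigma(a))\succeq\frac I{8Kd}.
\end{equation}

Fix such a $k$, draw $\epsilon,\epsilon'$ independently and uniformly from $\Omega$, and let $e=(\epsilon,\epsilon',k)$. By \eqref{eq:mod},
\[
[B_e\x\ \ B_e\z]=(2|\Omega|^2)^{-1/2}\,Z\,\Gamma(k)^{1/2}.
\]
Here the first row of $Z$ is $Z_1=\Delta^{-3/2}\sum_{i,a}\epsilon_{i,a}X(i,k+\sigma(a))\Gamma(k)^{-1/2}$, and the second row $Z_2$ is defined in the same way from $\epsilon'$.

For each $\xi\in\C^2$, Lemma \ref{lem:signs} shows that $|Z_j\xi|^2$ has mean $\|\xi\|_2^2$ and is at least $\|\xi\|_2^2/2$ with probability at least $1/12$. Use this first for $Z_1$ with $\xi=(1,0)^T$. Then condition on $Z_1$ and use it for $Z_2$ with $\xi=(-Z_{12},Z_{11})^T$. We find that $|\det Z|^2\ge1/4$ with probability at least $1/144$. Since $\|Z\|_F^2$ has mean $4$, it exceeds $1152$ with probability at most $1/288$. Hence, with probability at least $1/288$,
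\[
s_{\min}(Z)^2\ge\frac{|\det Z|^2}{\|Z\|_F^2}\ge\frac1{4608}.
\]
On this event, \eqref{eq:gram} gives $s_{\min}([B_e\x\ B_e\z])^2\ge(73728K|E|)^{-1}\ge\tau^2/|E|$. At least half of all $k$ satisfy \eqref{eq:gram}, so the lemma follows.
\end{proof}

\begin{alg}[Local Deconvolution and Angular Synchronization]\label{alg}\

\noindent\textbf{Inputs.} The measurements \eqref{eq:Y} for the masks defined above.

\noindent\textbf{Steps.}
\begin{enumerate}
\item Form the magnitudes $b$, and let $E_0=\{e\in E:\|\mathbf b_e\|_2\ge\tau\|b\|_F/(3\sqrt{|E|})\}$.
\item For $e\in E_0$, let $\xi_e$ be a unit eigenvector for the largest eigenvalue of $\mathcal L(\mathbf b_e\circ\mathbf b_e)$, and put $\Pi_e=I-\xi_e\xi_e^*$.
\item Compute a unit eigenvector $\mathbf v$ for the smallest eigenvalue of $H=\sum_{e\in E_0}B_e^*\Pi_eB_e$.
\end{enumerate}

\noindent\textbf{Output.} $\xe=\|b\|_F\,\mathbf v$.
\end{alg}

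\begin{proof}[The Proof of Theorem \ref{thm:main}]
Since $K\le1+\log d/\log R$, it suffices to prove the theorem with $\Lambda=9000/\tau$. If $\x=0$, the error is $\|b\|_F$ and \eqref{eq:main} holds. Otherwise we may assume by scaling that $\|\x\|_2=1$. Put
\[
\eta=\big\|b-|A\x|\big\|_F,\qquad\eta'=\sqrt{Md}\,\|N\|_F.
\]
Entrywise, $(b-|A\x|)^2\le\big|b^2-|A\x|^2\big|\le|N|$. Also $\sum|N_{k,\ell}|\le\eta'$ and $\|A\x\|_F=1$. Consequently
\begin{equation}\label{eq:eta}
\eta^2\le\eta'\qquad\text{and}\qquad\big|\|b\|_F-1\big|\le\min(\eta,\eta').
\end{equation}

Suppose first that $\eta>\eta_0:=\tau/3000$. For any unit vector $\mathbf v$,
\[
\dist(\x,\|b\|_F\mathbf v)\le2+\eta\le\frac{3\eta}{\eta_0}\le\frac{3\eta^2}{\eta_0^2}.
\]
The third expression equals $\Lambda\eta$, and the fourth is at most $\Lambda^2\eta'$. This proves \eqref{eq:main} in this case.

Now suppose that $\eta\le\eta_0$, so that $1/2\le\|b\|_F\le3/2$. We have $\x^*H\x=\sum_{e\in E_0}\|\Pi_eB_e\x\|_2^2$. The first bound of Lemma \ref{lem:local} gives $(\x^*H\x)^{1/2}\le30\eta$. Since $\|\mathbf b_e\|_2\ge\tau/(6\sqrt{|E|})$ on $E_0$, the second bound gives $(\x^*H\x)^{1/2}\le72\sqrt{|E|}\,\|N\|_F/\tau$. As $Md=5|E|$, we obtain
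\begin{equation}\label{eq:small}
(\x^*H\x)^{1/2}\le\min(30\eta,\ 33\eta'/\tau).
\end{equation}

Next, write an arbitrary unit vector as $\mathbf u=\alpha\x+\beta\z$, where $\beta\ge0$ and $\z$ is a unit vector orthogonal to $\x$. We claim that
\begin{equation}\label{eq:key}
\x^*H\x+\mathbf u^*H\mathbf u\ge\Big(\frac{\beta\tau}{48}\Big)^2.
\end{equation}
At most $4\eta^2|E|/\tau^2\le|E|/1152$ indices satisfy $\|\mathbf b_e-|JB_e\x|\|_2>\tau/(2\sqrt{|E|})$. Remove these from the indices supplied by Lemma \ref{lem:sep} for $\x$ and $\z$. At least $|E|/1152$ indices remain. Each of them has $\|B_e\x\|_2\ge\tau/\sqrt{|E|}$, and hence $\|\mathbf b_e\|_2\ge\tau/(2\sqrt{|E|})$, so it belongs to $E_0$. Moreover,
\[
[B_e\x\ \ B_e\mathbf u]=[B_e\x\ \ B_e\z]\begin{pmatrix}1&\alpha\\0&\beta\end{pmatrix}.
\]
The last matrix has determinant $\beta$ and Frobenius norm $\sqrt2$, so its least singular value is at least $\beta/\sqrt2$. Since $\Pi_e$ is an orthogonal projection of rank one on $\C^2$, each remaining index satisfies
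\[
\|\Pi_eB_e\x\|_2^2+\|\Pi_eB_e\mathbf u\|_2^2\ge s_{\min}\big([B_e\x\ \ B_e\mathbf u]\big)^2\ge\frac{\beta^2\tau^2}{2|E|}.
\]
Summing over these indices proves \eqref{eq:key}.

Take $\mathbf u=\mathbf v$ in \eqref{eq:key}. Since $\mathbf v^*H\mathbf v\le\x^*H\x$, we get
\[
\dist(\x,\mathbf v)\le\sqrt2\,\beta\le\frac{96}\tau(\x^*H\x)^{1/2}.
\]
Together with \eqref{eq:eta} and \eqref{eq:small}, this yields $\dist(\x,\xe)\le3169\,\tau^{-1}\min(\eta,\eta'/\tau)$, which implies \eqref{eq:main}.

It remains to bound the running time. Steps (1) and (2) cost $O(Md)$ operations, and one multiplication by $H$ costs $O(Md\log d)$ by the fast Fourier transform. If $\eta>\eta_0$, then we have seen that any unit vector may serve as $\mathbf v$.

Suppose that $\eta\le\eta_0$, and let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $H$. By \eqref{eq:small}, $\lambda_1\le\x^*H\x\le\tau^2/10^4$. By \eqref{eq:key} with $\beta=1$ and the max-min principle, $\lambda_2\ge\tau^2/2304-\tau^2/10^4$. Thus $\lambda_2-\lambda_1\ge\tau^2/5000$.

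A uniformly random unit vector $\mathbf v_0$ satisfies $|\langle\mathbf v_0,\mathbf v\rangle|^2\ge\zeta/d$ with probability at least $1-\zeta$. Since $0\preceq H\preceq I$, the tangent of the angle between $(I-H)^t\mathbf v_0$ and $\mathbf v$ is then at most $(1-\tau^2/5000)^t\sqrt{d/\zeta}$. After $t=O(\Lambda^2\log(d/\zeta))$ iterations the additional error is at most $\zeta$.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm:spec}]
Let $\m_1,\dots,\m_M$ be the masks of Theorem \ref{thm:main} on $\Z_\gamma$. Define $\mathbf g$ by
\[
F\mathbf g(kd/M-j)=\gamma^{-1/2}\m_k(j),\qquad k\in[M],\ 0\le j<\gamma,
\]
and by $F\mathbf g=0$ elsewhere. These frequencies are distinct modulo $d$ because $d/M\ge\gamma$. The masks are normalized, so $\|\mathbf g\|_2=1$. Expanding $\x$ in its Fourier series gives
\[
\Big|\sum_n\x(n)\,\mathbf g(n-\ell d/\gamma)\,e^{-2\pi\ii nk/M}\Big|
=\Big|\gamma^{-1/2}\sum_{j=0}^{\gamma-1}F\x(j)\,\m_k(j)\,e^{2\pi\ii j\ell/\gamma}\Big|.
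\]
The right side is the magnitude, at frequency $-\ell$, of the $k$-th coded diffraction pattern of $(F\x(j))_{0\le j<\gamma}$. Apply Theorem \ref{thm:main} to this vector, extend the estimate by zero, and apply the unitary map $F^{-1}$.
\end{proof}

\section{Future Work}\label{sec:future}

The factor $\sqrt K$ in our bounds comes entirely from the number of levels in the proof of Theorem \ref{thm:spread}. It is natural to ask whether $O(\log d)$ explicit masks can satisfy \eqref{eq:lip} with bounded $\Lambda$, which would match Proposition \ref{prop:lower}. A second question is whether the masks can take values in a small fixed alphabet, or be unequally spaced shifts of one window. Finally, the system \eqref{eq:system} can be solved for any $\Phi$ and any shifts with $wr<\Delta$. Small instances could therefore be tested numerically, well outside the range covered by our proof.

\section*{Appendix}

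\begin{proof}[The Proof of Lemma \ref{lem:scalar}]
Let $h=\sqrt{2\log(4|\mathcal F|)/t}$. Choose $\sigma(1),\sigma(2),\dots$ in turn, with $\sigma(j)$ minimizing
\[
\Psi_j=\sum_{f\in\mathcal F}\ \sum_{u\in\{\pm1,\pm\ii\}}\exp\Big(h\sum_{i\le j}\operatorname{Re}\big(uf(i,\sigma(i))\big)\Big).
\]
A centered random variable $X\in[-1,1]$ satisfies $\mathbb Ee^{hX}\le\cosh h\le e^{h^2/2}$. Comparison with a uniformly random $\sigma(j)$ gives $\Psi_j\le e^{h^2/2}\Psi_{j-1}$. Thus $\Psi_t\le4|\mathcal F|e^{th^2/2}=e^{th^2}$. The real and imaginary parts of each sum $\sum_if(i,\sigma(i))$ are therefore at most $th$ in absolute value, and its modulus is at most $\sqrt2\,th$.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:matrix}]
Lieb's concavity theorem implies that $\mathbb E\tr e^{H+X}\le\tr\exp(H+\log\mathbb Ee^X)$ for a fixed Hermitian $H$ and a random Hermitian $X$; see \cite[Corollary 3.3]{Tropp}. For $\mathbf v$ uniform in $\mathcal V_i$ we have
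\[
\log\mathbb Ee^{h\mathbf v\mathbf v^*}=\log\big(I+(e^h-1)P_i\big)\preceq(e^h-1)P_i.
\]
Put $H_j=\sum_{i\le j}\big(h\mathbf v_i\mathbf v_i^*-(e^h-1)P_i\big)$. The trace exponential is monotone, so at step $j$ some $\mathbf v_j\in\mathcal V_j$ gives $\tr e^{H_j}\le\tr e^{H_{j-1}}$. Evaluating the traces to accuracy $1/(2t)$ by Taylor series, we find a choice that increases the trace by at most $1/t$. Hence $\tr e^{H_t}\le r+1\le2r$, and
\[
h\sum_i\mathbf v_i\mathbf v_i^*\preceq\big((e^h-1)\lambda+\log(2r)\big)I.
\]
It remains to use $e^h-1\le h(1+h)$.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:signs}]
Identify $[t]$ with the field $\mathbb F_t$. Let $\Omega$ list the vectors $((-1)^{\operatorname{Tr}f(j)})_{j\in\mathbb F_t}$, where $f$ ranges over the polynomials of degree at most three. The coordinates of a uniform member of $\Omega$ are unbiased and four-wise independent. Thus $X=|\sum_j\epsilon_ja_j|^2$ has mean $\|\mathbf a\|_2^2$, and
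\[
\mathbb EX^2=2\|\mathbf a\|_2^4+\Big|\sum_ja_j^2\Big|^2-2\sum_j|a_j|^4\le3\|\mathbf a\|_2^4.
\]
The Paley--Zygmund inequality gives $\mathbb P(X\ge\mathbb EX/2)\ge1/12$.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:local}]
Put $\eta=\|\mathbf b-|J\mathbf u|\|_2$, $\eta'=\|\mathbf b\circ\mathbf b-|J\mathbf u|^2\|_2$ and $X=\mathcal L(\mathbf b\circ\mathbf b)$. Since $\|\mathcal L(\mathbf p)\|_F\le5\|\mathbf p\|_2$, we have $\|X-\mathbf u\mathbf u^*\|_F\le5\eta'$. Let $\lambda_+=\max(\xi^*X\xi,0)$. Among positive semidefinite matrices of rank at most one, $\lambda_+\xi\xi^*$ is closest to $X$ in Frobenius norm. Therefore
\[
\|\mathbf u\|_2\|\Pi\mathbf u\|_2=\|\Pi(\mathbf u\mathbf u^*-\lambda_+\xi\xi^*)\|_F\le2\|X-\mathbf u\mathbf u^*\|_F\le10\eta'.
\]
If $\eta<\|\mathbf u\|_2$, then $\eta'\le\eta(2\|\mathbf u\|_2+\eta)\le3\eta\|\mathbf u\|_2$, and so $\|\Pi\mathbf u\|_2\le30\eta$. Otherwise $\|\Pi\mathbf u\|_2\le\|\mathbf u\|_2\le\eta$. For the second bound, $\|\mathbf b\|_2^2\le\|\mathbf u\|_2^2+\sqrt5\,\eta'$ and $\|\Pi\mathbf u\|_2^2\le10\eta'$. Hence
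\[
\|\mathbf b\|_2^2\|\Pi\mathbf u\|_2^2\le(100+10\sqrt5)(\eta')^2\le(12\eta')^2.\qedhere
\]
\end{proof}

\begin{proof}[The Proof of Proposition \ref{prop:lattice}]
If $\m$ vanishes on a residue class modulo $a$, then any signal supported on that class has the same patterns as zero. Otherwise, let $f$ be the $a$-periodic function with $f(0)=1$ and $f(1)=\ii$ that vanishes on the other classes. Put
\[
\x(n)=\overline{\m(-n)}\,f(n),\qquad\z(n)=\overline{\m(-n)}\,\overline{f(-n)}.
\]
The functions $f(n)$ and $\overline{f(-n)}$ are not proportional, and the support of $\m$ meets every class. Thus $\dist(\x,\z)>0$. For $\ell\in a\Z_d$, the function $g(n)=\x(n)\m(n-\ell)$ satisfies $\overline{g(\ell-n)}=\z(n)\m(n-\ell)$. Conjugate reflection and translation preserve Fourier magnitudes, so the patterns agree.
\end{proof}

\begin{proof}[The Proof of Proposition \ref{prop:lower}]
The vectors $\mathbf a_n=(|\m_\ell(n)|)_{\ell\in[M]}$ lie on the unit sphere of $\mathbb R^M$. For distinct coordinate signals $\delta_n$ and $\delta_{n'}$, \eqref{eq:lip} gives
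\[
\|\mathbf a_n-\mathbf a_{n'}\|_2=\big\||A\delta_n|-|A\delta_{n'}|\big\|_F\ge\sqrt2/\Lambda.
\]
The $d$ open balls of radius $1/(\sqrt2\Lambda)$ about the $\mathbf a_n$ are therefore disjoint. They lie in a ball of radius $1+1/(\sqrt2\Lambda)$, and comparing volumes proves the claim.
\end{proof}

\end{document}
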